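# Tight Approximability of the Mean in Dynamic Time Warping Spaces with a Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In applications, dynamic time warping is commonly restricted to a window of width $r$, the Sakoe–Chiba band. Brill et al. asked whether this restriction makes mean computation more tractable. We show that the best polynomial-time approximation factor is $\Theta(r)$, unless P = NP, for series of length $n$ and windows up to $n^{1-\varepsilon}$. The upper bound is independent of the length and the number of the series, and a single minimum cut attains it in expectation. The lower bound holds already for binary time series, whose binary mean is computable in polynomial time when there is no window. We also show that exact computation is NP-hard for every $r\ge1$.

## 1 Introduction

Centroid-based clustering and classification of time series need an average that tolerates variations in speed. The standard choice is a minimizer of the Fréchet function of the *dynamic time warping* (dtw) distance. In practice, one usually forbids aligning elements whose positions differ by more than a given number $r$ [15]. For a sample $x^{(1)},\dots,x^{(k)}$ of series of length $n$, this gives the objective

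$$F_r(z):=\sum_{j=1}^k w_j\operatorname{dtw}_r(x^{(j)},z)^2 .$$

We call the problem of minimizing $F_r$ **Windowed DTW-Mean**. For $r=0$, the weighted arithmetic mean solves it.

Without a window, Brill et al. [3] gave an exact exponential-time algorithm, and a polynomial-time algorithm for the case of binary input and binary mean. They also found that popular heuristics such as DBA [14] can be far from optimal. They asked for more robust methods and whether a window makes the problem easier. To our knowledge, neither a hardness result nor a polynomial-time approximation guarantee was known for the windowed problem.

**Our Contributions.** We determine the approximability of Windowed DTW-Mean.

- We give a polynomial-time $O(r)$-approximation (Section 5). A randomized version runs in $(knr)^{1+o(1)}$ time for polynomially bounded numbers. For comparison, one iteration of DBA takes $\Theta(knr)$ time.
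- We show that, for $8\le r\le n/7$, approximation within $1+c\min\{r,n^{1-\varepsilon}\}$ is NP-hard, where $c>0$ is an absolute constant (Section 4). This holds for binary input and binary mean. Hence a window of width 8 rules out an approximation scheme for the binary problem, and a window of 10% of the length rules out a factor of $n^{1-\varepsilon}$.
- We prove NP-hardness for every fixed $r\ge1$ (Section 6).

Section 3 explains why earlier results do not carry over and credits the techniques we build on.

## 2 Preliminaries

All intervals are sets of integers. We write $[n]=\{1,\dots,n\}$ and $(a,b]=\{a+1,\dots,b\}$. A *time series* of length $n$ is an element of $\mathbb Q^n$.

**Definition 1.** A *warping path* is a sequence of *cells* in $[n]\times[n]$ that leads from $(1,1)$ to $(n,n)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. The *band* consists of the cells $(a,i)$ with $|a-i|\le r$. An *$r$-path* is a warping path inside the band.

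The cost of a path $p$ is $C_p(x,z)=\sum_{(a,i)\in p}(x_a-z_i)^2$, and $\operatorname{dtw}_r(x,z)^2$ is the minimum cost of an $r$-path.

> **Windowed DTW-Mean**
>
> **Input:** Series $x^{(1)},\dots,x^{(k)}\in\mathbb Q^n$, rational weights $w_j\ge0$ with sum 1, and $r\in[n]$.
>
> **Task:** Find $z\in\mathbb Q^n$ minimizing $F_r(z)$.

The minimum $F_r^*$ is attained, since each of the finitely many choices of $k$ paths leaves a rational least-squares problem. Throughout, $\rho:=2r+1$. An $r$-path aligns each element with at most $\rho$ elements.

Let $(a,i)$ and $(a',i')$ be cells of the band with $a\le a'$ and $i\le i'$. Their *bridge* first advances the coordinate with the larger gap until both gaps are equal, and then proceeds diagonally. It stays in the band because the difference of the coordinates changes monotonically. Every first coordinate in $(a,a']$ and every second coordinate in $(i,i']$ occurs exactly once on it.

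## 3 Known Approaches in the Presence of a Window

### 3.1 Hardness

The problem without a window is NP-hard and W[1]-hard with respect to $k$ [4, 6]. These reductions use unrestricted warping paths. With a window, the dynamic program of [3] only needs to store a mean position and, for each input series, the last position aligned with it. It then uses $\rho^{O(k)}n$ arithmetic operations, so for constant $r$ the problem is fixed-parameter tractable in $k$. Froese and Hansknecht [8] likewise observe that windows shrink their integer programming models.

The polynomial-time algorithms for binary means [3, 16] delete repeated elements from the mean. A window prevents this, and our reduction stores its information in the lengths of these repetitions.

### 3.2 Approximation

Without a window, a weak triangle inequality [5, 13] implies that the best input series is an $O(n)$-approximation. The algorithms of Buchin et al. [5] give better factors, but their running time is exponential in the length of the mean. With a window, the best input series gives no guarantee at all.

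**Example 1.** Let $r=1$, $x^{(1)}=(0,1,1,1)$ and $x^{(2)}=(0,0,0,1)$, with equal weights. Then $F_1(0,0,1,1)=0$. Both input series and their arithmetic mean have positive cost.

In this example the mean is a *retimed* input series. Our algorithm searches for such a retiming.

### 3.3 Techniques

Aligning all inputs with one of them is Gusfield's center-star idea [10]. Encoding ordered variables by a cut is standard [11], and Wang et al. [17] used cuts to optimize coupled warping paths between given pairs of curves. Kuszmaul [12] simplified series at geometric scales to approximate a single dtw-distance. That binary dtw pays for the lengths of skipped runs was shown by Abboud et al. [1].

The new ingredient of our algorithm is a cost function that a cut can minimize and that approximates $F_r^*$ within the optimal factor $O(r)$.

## 4 Inapproximability for Binary Data

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $0<\varepsilon<1$, and let $r(n)$ be computable in time polynomial in $n$ with $8\le r(n)\le n/7$ for all large $n$. Then it is NP-hard to approximate Windowed DTW-Mean with window $r=r(n)$ within a factor of*
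$$1+c\min\{r,n^{1-\varepsilon}\}.$$
*This holds for binary input series with uniform weights, whether or not the mean must be binary.*

We begin with three facts on binary series. A *switch* of $u$ is an index $t$ with $u_t\ne u_{t+1}$. A *run* is a maximal constant interval.

**Lemma 1.** *Let $u,v$ be binary series.*

*(a) We have $\operatorname{dtw}_r(u,v)=0$ if and only if $u_1=v_1$, both series have equally many switches, and their $a$-th switches differ by at most $r$ for all $a$.*

*(b) Suppose $t-1$ and $t$ are switches of $u$, and flipping $u_t$ yields a series at distance zero from $v$. Then $\operatorname{dtw}_r(u,v)^2\le1$.*

*(c) Suppose the restriction of $u$ to $(b,b']$ has $g$ runs, each of length at least $h$. Suppose the restriction of $v$ to $(b-r,b'+r]$ has fewer than $g$ runs, or has $g$ runs and does not start with $u_{b+1}$. Then $\operatorname{dtw}_r(u,v)^2\ge h$.*

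*Proof.* (a) A path of cost zero passes the switches of $u$ and $v$ simultaneously, by diagonal steps. This gives necessity. Conversely, align corresponding runs by bridges.

(b) After the flip, $t$ is not the first index of its run. The path just constructed therefore contains it in exactly one cell.

(c) A path of cost less than $h$ aligns some element of each of the $g$ runs with an equal element of $v$. These elements of $v$ lie in $(b-r,b'+r]$ and form an alternating subsequence of length $g$ that starts with $u_{b+1}$. This contradicts the assumption. ∎

We reduce from the following problem [7]. A 3CNF-5 formula has $N$ variables and $K=5N/3$ clauses. Each clause contains three distinct variables, and each variable occurs in five clauses. For some rational $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *no-instances*, in which every assignment leaves at least $\gamma K$ clauses unsatisfied.

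**Construction.** Take integers $h\ge2$, $r\ge4h$ and $n\ge6r+34h(N+K)$. Set
$$M:=16(N+K)+\lfloor 2r/h\rfloor,\qquad \tau_a:=r+2ha .$$
Then $\tau_{M+1}+r\le n$, which ensures that all switches defined below lie in $[n-1]$.

Divide the first $16N$ and the last $16K$ numbers of $[M]$ into *groups* $[L,R]$ of 16 consecutive numbers.

- The first $N$ groups correspond to the variables. In such a group, $L+3$ and $L+7$ are the *left slots* of the variable's two literals.
- The last $K$ groups correspond to the clauses. In such a group, $L+3$, $L+7$ and $L+11$ are *right slots* of the clause's three literals.

Distinct slots differ by at least 4, and none of $L-1,L,R,R+1$ is a slot. Define
$$[\alpha_a,\beta_a]:=\begin{cases}[\tau_{a-1}+1,\ \tau_a]&\text{if $a$ is a left slot},\\ [\tau_a,\ \tau_{a+1}-1]&\text{if $a$ is a right slot},\\ \{\tau_a\}&\text{otherwise.}\end{cases}$$
A binary series is *admissible* if it starts with 0 and has exactly $M$ switches $t_1<\dots<t_M$, where $t_a\in[\alpha_a,\beta_a]$. In particular, $|t_a-\tau_a|<2h$. A slot $a$ is *active* if $|t_a-\tau_a|\ge h$. Informally, an active left slot declares its literal false, and an active right slot declares it true.

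All input series start with 0 and are specified by their switches.

1. The two *anchors* have switches $(\alpha_a+r)_{a\in[M]}$ and $(\beta_a-r)_{a\in[M]}$. By Lemma 1(a), a binary series is at distance zero from both exactly if it is admissible.

2. The *group series* of $[L,R]$ has one switch for each $a\in[M]\setminus\{L,R\}$, located at
$$\begin{cases}\tau_a-r+h\min\{2,L-a\}&\text{if }a<L,\\ \tau_a&\text{if }L<a<R,\\ \tau_a+r-h\min\{2,a-R\}&\text{if }a>R.\end{cases}$$

3. The *literal series* of a literal $\lambda$ is defined by displacements $\delta_a$. Start with $\delta_a=r-4h$ for $a\le16N$ and $\delta_a=\max\{\delta_{a-1}-h,\,4h-r\}$ for $a>16N$. Then make the following modifications:
   - For the left slot $a$ of $\lambda$, add $2h$ to $\delta_{a+1}$ and $h$ to $\delta_{a+2}$.
   - For each right slot $a'$ of $\lambda$, subtract $2h$ from $\delta_{a'-1}$ and $h$ from $\delta_{a'-2}$.

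   The switches are $\sigma_a:=\tau_a+\delta_a$ for $a\in[M]$, together with $\sigma_0:=\sigma_1-1$ and $\sigma_{M+1}:=\sigma_M+1$.

In a literal series we have $|\delta_a|\le r-2h$, and $|\delta_a|\le r-4h$ unless $\delta_a$ was modified. Since $\delta_{a+1}\ge\delta_a-h$, we have $\sigma_{a+1}-\sigma_a\ge h$ for $1\le a<M$. On the clause groups, the unmodified displacement is $4h-r$. Hence the left slot $a$ and each right slot $a'$ of $\lambda$ satisfy
$$\sigma_{a+1}=\tau_a+r,\qquad \sigma_{a'-1}=\tau_{a'}-r.\tag{1}$$

We call the group series and literal series *tests*. There are $\Gamma:=3N+K=14K/5$ tests.

**Lemma 2.** *If the formula is satisfiable, then some admissible $z$ has squared distance at most 1 from every test.*

*Proof.* Fix a satisfying assignment. Put $t_a=\alpha_a$ for left slots of false literals, $t_a=\beta_a$ for right slots of true literals, and $t_a=\tau_a$ otherwise. We apply Lemma 1(a) and (b). Note that flipping an inner run of length one deletes its two switches.

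Every group $[L,R]$ contains a slot with $t_a\ne\tau_a$. Thus $t_{b+1}=t_b+1$ for some $b$ with $L<b<R-1$. Delete these two switches from $z$, and match the others in order with those of the group series.

- For $a\in[L,R]$, the partner of $t_a$ is $\tau_{a+1}$ or $\tau_{a-1}$, at distance less than $4h\le r$.
- For $a\in\{L-1,R+1\}$, the distance is $r-h$.
- For all other $a$, it is less than $2h+(r-2h)=r$.

For a true literal $\lambda$, delete $\sigma_0,\sigma_1$ from its series and match $t_a$ with $\sigma_{a+1}$. For $a=M$, the distance is $|\delta_M+1|\le r$. For $a<M$, it is at most
$$|t_a-\tau_a|+2h+|\delta_{a+1}|.$$
If $t_a=\tau_a$, this is at most $r$. Otherwise, $a$ is a slot other than the left slot of $\lambda$. As slots differ by at least 4, $\delta_{a+1}$ was not modified, and the sum is again at most $r$.

For a false literal $\lambda$, delete $\sigma_M,\sigma_{M+1}$ and match $t_a$ with $\sigma_{a-1}$. For $a=1$, the distance is $|\delta_1-1|\le r$. For $a>1$, the same estimate applies with $\delta_{a-1}$. Indeed, if $t_a\ne\tau_a$, then $a$ is a slot but not a right slot of $\lambda$, so $\delta_{a-1}$ was not modified. ∎

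**Lemma 3.** *Let $\eta:=\gamma/14$. For a no-instance, the squared distances from any admissible $z$ to the tests sum to at least $\Gamma(1+\eta(h-1))$.*

*Proof.* Every test has $M\pm2$ switches and thus contributes at least 1. Call a group *violated* if it has no active slot. Call a literal *violated* if its left slot and one of its right slots are active. We show that each violated test contributes at least $h$.

Let $[L,R]$ be a violated group. On $(\tau_L-h,\tau_R+h]$, the series $z$ has 17 runs, each of length at least $h$. On $(\tau_L-h-r,\tau_R+h+r]$, the group series switches only at $\tau_{L+1},\dots,\tau_{R-1}$ and has 15 runs. Lemma 1(c) applies.

Let $\lambda$ be a violated literal with active left slot $a$ and active right slot $a'$. On $(\sigma_{a+1}-h,\sigma_{a'-1}+h]$, its series has $a'-a$ runs of length at least $h$ and starts with $(a+1)\bmod2$. By (1), widening this interval by $r$ on both sides gives $(\tau_a-h,\tau_{a'}+h]$. Since both slots are active, the widened interval lies in $(t_a,t_{a'}]$. On it, $z$ has $a'-a$ runs and starts with $a\bmod2$. Lemma 1(c) applies again.

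It remains to count the violated tests. For each variable whose group has an active slot, choose one such slot and make its literal false. Assign the other variables arbitrarily. Consider an unsatisfied clause. Either its group is violated, or it has an active slot of a false literal $\lambda$. In the latter case, either the group of $\lambda$'s variable is violated, or $\lambda$ was chosen and is violated. Each test accounts for at most five clauses in this way. Hence at least $\gamma K/5=\eta\Gamma$ tests are violated. ∎

*Proof of Theorem 1.* We may decrease $\varepsilon$ to make it rational. Choose a sufficiently large $n$, polynomial in $N$, with $n^\varepsilon\ge60(N+K)$. Put $r=r(n)$, $Q=\min\{r,n^{1-\varepsilon}\}\ge 8$ and $h=\lfloor Q/4\rfloor$. Then $34h(N+K)\le n/7$, so the construction applies. Also, $h-1>Q/12$.

Let $\theta:=\eta/8$. The sample consists of all tests and $\lceil h\Gamma/\theta^2\rceil$ copies of each anchor. If the formula is satisfiable, Lemma 2 gives a binary $z$ with $kF_r(z)\le\Gamma$.

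For a no-instance, we claim that every rational $z$ satisfies
$$kF_r(z)\ge\Gamma\bigl(1+\eta(h-1)/2\bigr).$$
We may assume $kF_r(z)<h\Gamma$. Then, on optimal paths between $z$ and the anchors, aligned elements differ by less than $\theta<1/2$. Rounding $z$ therefore gives an admissible $\bar z$ with $|z_i-\bar z_i|<\theta$ for all $i$. For $b\in\{0,1\}$, we have $(z_i-b)^2\ge(1-2\theta)(\bar z_i-b)^2$. Lemma 3 now yields
$$kF_r(z)\ge(1-\eta/4)\,\Gamma\bigl(1+\eta(h-1)\bigr)\ge\Gamma\bigl(1+\eta(h-1)/2\bigr).$$
The theorem follows with $c=\eta/24$. ∎

## 5 An $O(r)$-Approximation for Windowed DTW-Mean

We fix one input series $x$ as a *reference* and choose $k+1$ paths simultaneously. An $r$-path $p$ describes how $x$ is retimed to form the output. A path $q_j$ aligns $x$ with $x^{(j)}$. The first coordinate of each of these paths indexes $x$.

For a warping path $p$, let $p^-(a)$ and $p^+(a)$ be the smallest and largest $i$ with $(a,i)\in p$. Let $A_i(p):=\{a:(a,i)\in p\}$.

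**Definition 2.** Warping paths $p$ and $q$ are *close* if $|p^-(a)-q^-(a)|\le r$ and $|p^+(a)-q^+(a)|\le r$ for all $a\in[n]$.

Closeness will ensure that $p$ and $q_j$ compose to an $r$-path. With ordinary path costs, the analysis would lose a factor of $r$ when passing from a mean to these paths, and another on the way back. We avoid the first loss by charging a persistent error only where one of the series moves noticeably, and otherwise only $O(1)$ times per $\rho$ positions.

After scaling, all input elements are integers in $[-U,U]$ with $U\ge2$. The *scales* are the powers of two from $1/4$ to the first one that is at least $2U$. Below, $s$ always ranges over the scales. Note that
$$\sum_{s<b}s^2\le\tfrac43b^2\qquad\text{for all }b\ge0.\tag{2}$$

For an input series $u$ and an interval $I$, let $\operatorname{diam}_u(I):=\max_{a,b\in I}|u_a-u_b|$. An interval is *$s$-critical* if it is inclusion-minimal with diameter greater than $s$. Let $\nu_s(u,I)$ be the number of $s$-critical intervals contained in $I$, and put
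$$\operatorname{osc}_u(I):=\sum_s s^2\,\nu_s(u,I).$$

**Lemma 4.** *For every $\mu\in\mathbb Q$,*
$$\tfrac14\operatorname{diam}_u(I)^2\le\operatorname{osc}_u(I)\le11\sum_{a\in I}(u_a-\mu)^2 .$$

*Proof.* If the diameter is positive, let $s$ be the largest scale strictly below it. Then $s$ is at least half the diameter and $\nu_s(u,I)\ge1$. This gives the lower bound.

The values at the endpoints of an $s$-critical interval differ by more than $s$, so one of them differs from $\mu$ by more than $s/2$. No two $s$-critical intervals are nested, so each index is an endpoint of at most two. By (2),
$$\operatorname{osc}_u(I)\le2\sum_{a\in I}\ \sum_{s<2|u_a-\mu|}s^2\le\tfrac{32}3\sum_{a\in I}(u_a-\mu)^2.\qquad∎$$

Divide $[n]$ into consecutive *blocks* of length $\rho$, the last possibly shorter. For each series $u$ and scale $s$, also divide $[n]$ greedily from the left into longest possible *$s$-pieces* of diameter at most $s$. An *$s$-mark* of $u$ is the first index of a block or of an $s$-piece.

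If $b<b'$ start consecutive pieces, then $[b,b']$ contains an $s$-critical interval. Critical intervals have at least two elements, so different pairs give different ones. Consequently,
$$\text{an interval $I$ with $|I|\le\rho$ contains at most $2+\nu_s(u,I)$ $s$-marks of $u$.}\tag{3}$$

**Definition 3.** Let $q$ be a warping path between $x$ and an input series $y$. A cell $(a,t)$ is *$s$-far* if $|x_a-y_t|>s$. For every scale $s$, make the following charges.

- For each $s$-mark $a$ of $x$, charge $s^2$ to the first cell of $q$ with first coordinate $a$, if that cell is $s$-far.
- For each $s$-mark $t$ of $y$, charge $s^2$ to the first cell of $q$ with second coordinate $t$, if that cell is $s$-far.

Let $H_y(q)$ be the total charge. For an $r$-path $p$, let $G(p):=\sum_i\operatorname{osc}_x(A_i(p))$.

The next lemma passes from a mean to these costs and loses only a constant factor.

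**Lemma 5.** *Let $z\in\mathbb Q^n$, let $p$ be an $r$-path between $x$ and $z$, and let $p'$ be an $r$-path between $y$ and $z$. Then $G(p)\le11\,C_p(x,z)$, and some warping path $q$ close to $p$ satisfies*
$$H_y(q)\le22\bigl(C_p(x,z)+C_{p'}(y,z)\bigr).$$

*Proof.* Write $A_i=A_i(p)$ and $T_i=A_i(p')$. The bound on $G(p)$ follows from Lemma 4 with $I=A_i$ and $\mu=z_i$.

For $i=1,\dots,n$, list triples $(a,t,i)$, where $(a,t)$ moves by warping steps from $(\min A_i,\min T_i)$ to $(\max A_i,\max T_i)$. Between consecutive triples, every coordinate increases by 0 or 1. After deleting repetitions, the pairs $(a,i)$ form $p$, the pairs $(t,i)$ form $p'$, and the pairs $(a,t)$ form a warping path $q$.

The first and last triples with first coordinate $a$ are $(a,q^-(a),p^-(a))$ and $(a,q^+(a),p^+(a))$. Since $p'$ is an $r$-path, $q$ is close to $p$.

Put
$$D_i:=\sum_{a\in A_i}(x_a-z_i)^2+\sum_{t\in T_i}(y_t-z_i)^2,\qquad e_i:=\max_{a\in A_i,\,t\in T_i}|x_a-y_t|.$$
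Then $e_i^2\le2D_i$. Each mark causes at most one charge per scale. By (3), (2) and Lemma 4, the cells in $A_i\times T_i$ receive a total charge of at most
$$\sum_{s<e_i}s^2\bigl(4+\nu_s(x,A_i)+\nu_s(y,T_i)\bigr)\le\tfrac{16}3e_i^2+11D_i\le22D_i .$$
These rectangles cover $q$. Summing over $i$ proves the claim. ∎

In the other direction, we lose a single factor of $\rho$.

**Lemma 6.** *Let $p$ be an $r$-path and define $z_i:=x_{\min A_i(p)}$. For every input series $y$ and every warping path $q$ close to $p$,*
$$\operatorname{dtw}_r(y,z)^2\le112\rho\,\bigl(G(p)+H_y(q)\bigr).$$

*Proof.* For a block $J$, let $E_J:=\max\{|x_a-y_t|:(a,t)\in q,\ t\in J\}$. We first show
$$\sum_JE_J^2\le36\,H_y(q).\tag{4}$$
Suppose $E_J>0$ is attained at $(a,t)$. Let $s$ be the largest scale with $3s<E_J$, so that $s\ge E_J/6$. Let $a_0\le a$ and $t_0\le t$ be the last $s$-marks of $x$ and $y$ up to these positions. Then $t_0\in J$.

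Consider the first cell of $q$ with first coordinate $a_0$ and the first cell with second coordinate $t_0$. Let $(a',t')$ be the later of the two. Then $a_0\le a'\le a$ and $t_0\le t'\le t$. Hence $a,a'$ lie in one $s$-piece of $x$, and $t,t'$ lie in one $s$-piece of $y$. It follows that
$$|x_{a'}-y_{t'}|\ge E_J-2s>s .$$
So $(a',t')$ is charged at least $s^2\ge E_J^2/36$. Since $t'\in J$, different blocks give different cells. This proves (4).

Next, we construct an $r$-path between $y$ and $z$. For each $a$, the cells $(q^-(a),p^-(a))$ and $(q^+(a),p^+(a))$ lie in the band by closeness. Join them by their bridge. From the end of one bridge to the start of the next, each coordinate increases by 0 or 1. Concatenating the bridges and deleting repetitions thus gives an $r$-path $p'$.

For each $(t,i)\in p'$, there is an $a\in A_i(p)$ with $(a,t)\in q$. If $J$ is the block of $t$, then
$$|y_t-z_i|\le\operatorname{diam}_x(A_i(p))+E_J .$$
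Each $i$ occurs in at most $\rho$ cells of $p'$. For each block $J$, at most $3\rho$ cells have $t\in J$, because $t+i$ increases strictly along $p'$, while $t$ takes at most $\rho$ values and $i$ at most $\rho+2r$ values. Minkowski's inequality, Lemma 4 and (4) give
$$\sqrt{C_{p'}(y,z)}\le\sqrt{4\rho\,G(p)}+\sqrt{108\rho\,H_y(q)} .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The new costs can be minimized exactly, for all $k+1$ paths at once.

**Lemma 7.** *The function*
$$\Phi(p,q_1,\dots,q_k):=G(p)+\sum_{j=1}^kw_jH_{x^{(j)}}(q_j)$$
*can be minimized over all $r$-paths $p$ and all warping paths $q_j$ close to $p$ by one minimum cut computation. The network has $O(knr+nr\log U)$ nodes and arcs and is built with $O(knr\log U)$ arithmetic operations.*

*Proof.* We use integer variables $p^\pm(a)\in[n]\cap[a-r,a+r]$ and $q_j^\pm(a)\in[n]\cap[a-2r,a+2r]$. The latter range is implied by closeness.

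Sequences $q^-,q^+$ describe a warping path exactly if $q^-(1)=1$, $q^+(n)=n$, and
$$q^-(a)\le q^+(a)\quad(a\le n),\qquad q^+(a)\le q^-(a+1)\le q^+(a)+1\quad(a<n).$$
We enforce the two equations by shrinking the ranges. All other constraints, including closeness, have the form $v-v'\le d$ for variables $v,v'$.

For a variable $v$ with range $[v_{\min},v_{\max}]$, create nodes $\langle v,b\rangle$ for $v_{\min}<b\le v_{\max}$. Let $\langle v,b\rangle$ denote the source if $b\le v_{\min}$, and the sink if $b>v_{\max}$. Join consecutive nodes by arcs $\langle v,b+1\rangle\to\langle v,b\rangle$ of infinite capacity.

Cuts that avoid these arcs correspond to assignments of the variables, where $\langle v,b\rangle$ is on the source side exactly if $v\ge b$. An arc $\langle v,b\rangle\to\langle v',b'\rangle$ is then cut exactly if $v\ge b$ and $v'<b'$. We enforce $v-v'\le d$ by infinite arcs $\langle v,b\rangle\to\langle v',b-d\rangle$ for all $b$ in the range of $v$.

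The function $\Phi$ is a nonnegative combination of indicators of three kinds of events. Each event corresponds to one arc.

1. The first cell of $q_j$ with first coordinate $a$ is $(a,t)$. This means $q_j^-(a)\ge t$ and $q_j^-(a)<t+1$.
2. The first cell of $q_j$ with second coordinate $t$ is $(a,t)$. This means $q_j^+(a)\ge t$ and $q_j^+(a-1)<t$, where $q_j^+(0):=0$.
3. A critical interval $[a,b]$ of $x$ is contained in $A_i(p)$. This means $p^+(a)\ge i$ and $p^-(b)<i+1$, since $a<b$ implies $p^+(a)\le p^-(b)$.

Give each arc its coefficient in $\Phi$ as capacity. Finite cuts now correspond to feasible tuples of paths, and their capacity equals $\Phi$. A finite cut exists, since all paths may be diagonal.

The constraints and the first two kinds of events need $O(knr)$ arcs. Each scale has at most $n$ critical intervals. Only those of length at most $\rho$ matter, and each is relevant to at most $\rho$ values of $i$. The marks of a series take $O(n)$ operations per scale, and the relevant critical intervals take $O(nr)$. The stated bounds follow. ∎

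> **Algorithm 1: Retiming by a minimum cut**
>
> **Input:** An instance of Windowed DTW-Mean and an index $\ell\in[k]$.
>
> 1. Set $x:=x^{(\ell)}$.
> 2. Compute paths $p,q_1,\dots,q_k$ minimizing $\Phi$ (Lemma 7).
> 3. Return $z^{(\ell)}$ with $z^{(\ell)}_i:=x_{\min A_i(p)}$.

Combining the lemmas gives the upper bound that matches Theorem 1.

**Theorem 2.** *The outputs of Algorithm 1 satisfy*
$$\sum_{\ell=1}^kw_\ell\,F_r(z^{(\ell)})\le6160\,(2r+1)\,F_r^* .$$
*Hence the best of the $k$ outputs is a deterministic polynomial-time $O(r)$-approximation. A single run, with $\ell$ drawn with probability $w_\ell$, achieves the same factor in expectation. It takes $(knr)^{1+o(1)}$ time if $U$ and the common denominator of the weights are polynomial in $kn$.*

*Proof.* Let $z^*$ be a mean and $d_j:=\operatorname{dtw}_r(x^{(j)},z^*)^2$, so that $\sum_jw_jd_j=F_r^*$. Fix an optimal $r$-path $p$ between $x^{(\ell)}$ and $z^*$, and apply Lemma 5 to each input series. This shows
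$$\min\Phi\le11d_\ell+22\sum_jw_j(d_\ell+d_j)=33d_\ell+22F_r^* .$$
Applying Lemma 6 to a minimizer of $\Phi$ gives $F_r(z^{(\ell)})\le112\rho\,(33d_\ell+22F_r^*)$. Averaging over $\ell$ yields the factor $112\cdot55\,\rho=6160\rho$.

Under the stated assumption, we can scale the capacities to polynomially bounded integers, replacing infinity by a number larger than the sum of all finite capacities. A minimum cut in such a network with $m$ arcs can be found deterministically in $m^{1+o(1)}$ time [2]. ∎

The proof extends in three directions.

- The output uses only elements of the reference series. The guarantee therefore also holds when the mean is restricted to the input alphabet.
- The analysis uses only the triangle inequality for distances between elements. It applies to series over any metric space, with scales ranging from a quarter of the smallest nonzero distance between input elements to at least the largest such distance.
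- The lemmas do not need equal lengths, provided the length of the mean is within $r$ of each input length. Trying these at most $2r+1$ lengths handles means of unprescribed length.

## 6 NP-Hardness for Every Window

Theorem 1 requires $r\ge8$. A different reduction shows that narrower windows do not make exact computation tractable either.

**Theorem 3.** *For every fixed $r\ge1$, Windowed DTW-Mean with uniform weights is NP-hard.*

*Proof.* We reduce from the NP-hard problem of deciding whether a graph with vertex set $[k]$ and $m\ge1$ edges has a cut with at least $\kappa\ge1$ edges [9]. Put
$$B:=4m+3,\quad\Lambda:=16k^2r^4B^2,\quad b:=\Lambda+3r,\quad n:=2b+3r(m+1).$$
Let $Z:=[b,\,b+3r(m+1)]$ and $g_t:=B\max\{0,\,1-\operatorname{dist}(t,Z)/\Lambda\}$.

Edge number $e\in[m]$ gets the position $\pi_e:=b+3re$. Set $\xi^{(j)}_{\pi_e}=1$ for one endpoint $j$ of this edge and $\xi^{(j')}_{\pi_e}=-1$ for the other endpoint $j'$. All other $\xi$-values are zero. The input series are
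$$x^{(j)}_t:=g_t\cdot(t\bmod2r)+\xi^{(j)}_t .$$
We claim that the required cut exists if and only if $kF_r^*\le2m-(2\kappa-1)/k$.

"⇒": Set $o_j=r$ on one side of the cut and $o_j=-r$ on the other. Define
$$\bar\xi_i:=\frac1k\sum_j\xi^{(j)}_{i+o_j},\qquad z_i:=g_i\cdot\bigl((i+r)\bmod2r\bigr)+\bar\xi_i .$$
Align $z_i$ with $x^{(j)}_{i+o_j}$ for $r<i\le n-r$. Complete the path by two bridges, which align only zeros. The remaining errors are
$$(g_{i+o_j}-g_i)\bigl((i+r)\bmod2r\bigr)+\bigl(\xi^{(j)}_{i+o_j}-\bar\xi_i\bigr).$$

The second summand vanishes unless $|i-\pi_e|=r$ for some $e$, and in that case the first vanishes. The first has absolute value at most $2r^2B/\Lambda$ and is nonzero for at most $4\Lambda$ indices per series. Its total contribution to $kF_r(z)$ is at most $16kr^4B^2/\Lambda=1/k$. The second contributes 2 for each uncut edge and $2(1-1/k)$ for each cut edge. This gives the claimed bound.

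"⇐": Take $z$ satisfying the bound, together with optimal paths. Since $kF_r(z)<2m$, two input elements aligned with the same $z_i$ differ by less than $2\sqrt{2m}<B-2$. If their positions lie in $Z$, these positions are therefore congruent modulo $2r$.

For $i\in Z':=[b+r,\,b+3rm+2r]$, all positions aligned with $z_i$ lie in $Z$. Hence $z_i$ is aligned with exactly one position $t_j(i)$ of each series. The increments $t_j(i+1)-t_j(i)\in\{0,1\}$ are congruent modulo $2r$ for all $j$, and thus equal. So the differences $t_j(i)-t_{j'}(i)$ are constant on $Z'$. They lie in $\{0,\pm2r\}$, so equality of $t_j(i)$ divides the vertices into at most two classes. These classes define a cut.

For an uncut edge $e$, some $z_i$ with $|i-\pi_e|\le r$ is aligned with values that, up to a common constant, are $1,-1,0,\dots,0$. This costs at least 2. For a cut edge, two such elements are aligned with $1,0,\dots,0$ and $-1,0,\dots,0$, respectively. Each costs at least $1-1/k$. Different edges involve different elements of $z$, since the positions $\pi_e$ are $3r$ apart.

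If the cut has $\kappa'$ edges, then $2m-2\kappa'/k\le2m-(2\kappa-1)/k$. Hence $\kappa'\ge\kappa$. ∎

## 7 Conclusion

We answered the question of Brill et al. on time windows. Unless P = NP, no fixed positive window makes exact mean computation tractable. A window does make the problem approximable independently of the length and size of the sample, and for $r\le n^{1-\varepsilon}$ the optimal factor is $\Theta(r)$. For $n^{1-\varepsilon}<r\le n/7$, our bounds differ by a factor of $O(n^\varepsilon)$.

Several questions remain open. The constant in Theorem 2 is large and not optimized, and we have not evaluated Algorithm 1 experimentally. Since DBA never increases the Fréchet function, it keeps our guarantee when started from the output of Algorithm 1, and this combination seems worth testing. On the theoretical side, our results do not exclude an approximation scheme for $1\le r\le7$. It is also open whether the factor $\Theta(r)$ remains optimal when $r$ is linear in $n$.
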